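# The Critical Delay of Asynchronous Block Descent: Complexity and a Bounded-Delay Chazan–Miranker Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much delay an asynchronous block method tolerates on a given problem when the delays may depend on the block being updated. We first prove a complexity bound for nonconvex composite problems with blockwise nonconvex constraints, in terms of the matrix of couplings between blocks. We then prove a converse for every sufficiently coupled instance of penalized least squares, including LASSO and nonconvex sparse learning. The converse concerns uniformly sampled scalar blocks and convergence in mean square. Let the design matrix $A$ have $n$ unit columns, let $J=I-A^{\mathsf T}A$, and let $\rho$ be the spectral radius of the entrywise absolute value $|J|$. If $\rho\ge2$, the largest tolerable delay at stepsize $\gamma\le1$ is $n/(\gamma\rho)$, up to rounding and a factor 8. The constant tends to 2 when $\gamma$, $1/\rho$ and $\|J\|/\rho$ tend to zero. For unpenalized problems with weak, quasirandom coupling and $\gamma=1$, the critical delay is asymptotic to $n\log(\rho/(\rho-1))$ for each fixed $\rho>1$.

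## 1 Introduction

An asynchronous method keeps its cores busy by letting them work with old information, and more cores mean older information. The question for a user is therefore how large the delay can be on the problem at hand before the stepsize must be reduced.

Cannelli, Facchinei, Kungurtsev and Scutari [5, 6] argued that the answer must allow the delays to depend on the block being updated. They built a probabilistic model with this feature and analyzed their method, AsyFLEXA, within it. They also reported in [5] that the stepsizes covered by their complexity theorem make no practical progress, whereas stepsizes close to one work well. We locate the true boundary between safe and unsafe parameters, instance by instance, for the problem classes that they tested.

The general problem is

$$
\min_{x=(x_1,\dots,x_N)}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i)\qquad\text{subject to}\quad x\in\mathcal K\triangleq\mathcal K_1\times\dots\times\mathcal K_N, \tag{1}
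$$

where each $\mathcal K_i\subseteq\mathcal X_i\subseteq\mathbb R^{n_i}$ may be nonconvex. Write $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. Norms are Euclidean or spectral, and absolute values of vectors and matrices are entrywise.

**Assumption A.**

- **(A1)** Each $\mathcal X_i$ is closed and convex, and $g_i$ is convex and continuous on it. The function $f$ is $C^1$ near $\mathcal X$, and $F^*\triangleq\inf_{\mathcal K}F$ is finite.
- **(A2)** For some $\ell\ge0$, we have $f(y)\le f(x)+\nabla_if(x)^{\mathsf T}(y_i-x_i)+\frac\ell2\|y_i-x_i\|^2$ whenever $x,y\in\mathcal X$ differ only in block $i$.
- **(A3)** For some symmetric nonnegative matrix $L$ with zero diagonal, we have $\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jL_{ij}\|x_j-y_j\|$ whenever $x,y\in\mathcal X$ and $x_i=y_i$.

Theorem 1 bounds the complexity of AsyFLEXA on (1) in terms of the spectral radius $\rho$ of $L$ and its largest column norm. Theorem 2 is the converse. On every penalized least-squares instance with $\rho\ge2$, under uniform sampling of scalar blocks, the delay allowed by Theorem 1 is optimal up to a universal constant for mean-square convergence. It also shows what dependence costs: with independent delays, the norm of the signed coupling matrix takes the place of $\rho$. Theorems 3 and 4 give exact constants in two limits. On $m\times n$ Gaussian problems with $m$ proportional to $n$, dependence lowers the tolerable delay from order at least $n$ to order $\sqrt n$.

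The classical instancewise result is due to Chazan and Miranker [8] (see also [2]). The iteration $x\leftarrow Jx+b$ converges under all asynchronous schedules if and only if the spectral radius of $|J|$ is below one. Their theorem does not say which delays remain safe when this condition fails, as it does on the Gaussian problems of [5].

Later work gives sufficient conditions. Liu and Wright [12] obtained linear speedup for delays of order $n^{1/4}$. For linear systems, Avron, Druinsky and Gupta [1] used row norms of the matrix. Carson and Ma [7] recently obtained rates governed by the sum of a delay–coupling product and its square root, the same form as (4) below. Ubl and Hale [14] used blockwise Lipschitz constants with deterministic schedules. Dependent delays are covered in [5, 6, 13], with stepsizes that shrink as the delay grows.

The closest results are those of Cheung, Cole and Tao. For convex composite problems they proved linear speedup, without independence, up to delays of order $\sqrt n$ times a ratio of Lipschitz constants [9]. They showed that this is tight on a specially constructed family, using an adversary that selects which updates are missed [10]. That is a worst-case statement. We know of no earlier matching bounds that hold matrix by matrix. Empirically, Coleman [11] found that the mean absolute coupling correctly ranks the stability of asynchronous Kaczmarz methods on his test problems, in line with the role of $\rho$ here.

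Section 2 describes the algorithm, and Section 3 gives its complexity. Section 4 determines the critical delay, and Section 5 concludes. The proofs are in the Appendix.

## 2 Algorithm

We use the method of [5]. At iteration $k$, a core updates block $i^k$ using the vector

$$\tilde x^k=(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k}),$$

where $d^k$ is the vector of delays and $x^l=x^0$ for $l<0$. Writing $i=i^k$, the core solves the convex problem

$$
\hat x_i^k=\operatorname*{arg\,min}_{z\in\mathcal K_i(x_i^k)}\ \tilde f_i(z;\tilde x^k)+g_i(z). \tag{2}
$$

**Assumption B (On the approximations).** For all $i$ and all $y\in\mathcal K$:

- **(B1)** $\tilde f_i(\cdot;y)$ is $1$-strongly convex on $\mathcal X_i$ with an $L_E$-Lipschitz gradient, and $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$.
- **(B2)** $\mathcal K_i(y_i)$ is closed and convex, and $y_i\in\mathcal K_i(y_i)\subseteq\mathcal K_i$.

The modulus 1 is a normalization, obtained by rescaling each block. The inner convex approximations of [5] satisfy B2.

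Let $\mathcal F_k$ be the $\sigma$-algebra generated by the pairs $(i^l,d^l)$ with $l<k$.

**Assumption C (On the probabilistic model).**

- **(C1)** $0\le d_j^k\le\delta$ for all $j$ and $k$, and $d^k_{i^k}=0$.
- **(C2)** $0<p_{\min}\le\mathbb P(i^k=i\mid\mathcal F_k)\le p_{\max}$ for all $i$ and $k$.

The delay vector may depend in any way on the current block and on the past. The bound $p_{\max}$ does not appear in [5], whose model is covered by taking $p_{\max}=1$. As in [5], iterations are numbered in the order of their writes, and C2 refers to that order. This differs from the model of [9].

> **Algorithm 1 (AsyFLEXA).** Choose $x^0\in\mathcal K$ and $\gamma\in(0,1]$. For $k=0,1,\dots$:
>
> (S.1) The pair $(i^k,d^k)$ is realized.
>
> (S.2) Solve (2) and set $\Delta^k=\gamma(\hat x^k_{i^k}-x^k_{i^k})$.
>
> (S.3) Obtain $x^{k+1}$ by adding $\Delta^k$ to block $i^k$ of $x^k$.

By B2, all the vectors $x^k$ and $\tilde x^k$ are feasible.

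## 3 Complexity

We use the stationarity measure of [5], whose blocks are

$$
[M_F(x)]_i=x_i-\operatorname*{arg\,min}_{z\in\mathcal K_i(x_i)}\Big\{\nabla_if(x)^{\mathsf T}(z-x_i)+g_i(z)+\tfrac12\|z-x_i\|^2\Big\}. \tag{3}
$$

Let $K_\epsilon$ be the first $k$ with $\mathbb E\|M_F(x^k)\|^2\le\epsilon$. Let $\rho=\|L\|$, let $\Lambda$ be the largest norm of a column of $L$, and set

$$
\tau=\delta\,p_{\max},\qquad \Theta=\tau\rho+\Lambda\sqrt\tau. \tag{4}
$$

**Theorem 1.** *Suppose that Assumptions A–C hold and that $s\triangleq1-\gamma(\ell/2+\Theta)>0$. Then*

$$
\sum_{k\ge0}\mathbb E\|M_F(x^k)\|^2\le\frac{(3+L_E)^2}{s\,\gamma\,p_{\min}}\,\big(F(x^0)-F^*\big). \tag{5}
$$

*In particular, $M_F(x^k)\to0$ almost surely, and $K_\epsilon$ is at most the right-hand side of (5) divided by $\epsilon$.*

*Proof.* See the Appendix.

**Remark 1.** Let $p_{\min}$ and $p_{\max}$ be of order $1/N$, with $\ell$ and $L_E$ bounded. A constant stepsize then gives $K_\epsilon=O(N(F(x^0)-F^*)/\epsilon)$ for all delays up to order $N\min\{\rho^{-1},\Lambda^{-2}\}$. With the usual identification of $\delta$ with the number of cores, this is linear speedup.

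Since $\rho\le\sqrt N\Lambda$, the range includes delays of order $\sqrt N/\Lambda$, the order found for convex problems in [9]. By comparison, the bound of [5] is $O(N^3/\epsilon)$ even without delays. It also needs a Lipschitz best response and a lower bound on the probability of each possible index–delay pair. Neither is used here.

## 4 The Critical Delay

### 4.1 LASSO and nonconvex sparse learning

Consider problems of the form

$$
\min_{x\in\mathbb R^n}\ F(x)=\tfrac12\|Ax-b\|^2+\sum_{i=1}^n\big(g_i(x_i)-\psi_i(x_i)\big). \tag{6}
$$

Here $A\in\mathbb R^{m\times n}$ has unit columns and any rank, and $F$ is bounded below. The functions $g_i$ and $\psi_i$ are convex and Lipschitz, and $\psi_i$ is $C^1$. This covers the $\ell_1$, logarithmic and exponential penalties tested in [5]. We call (6) *unpenalized* if all $g_i$ and $\psi_i$ vanish.

We use scalar blocks, $f=F-\sum_ig_i$, and

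$$\tilde f_i(z;y)=\nabla_if(y)(z-y_i)+\tfrac12(z-y_i)^2.$$

This surrogate keeps the quadratic term exact and linearizes $\psi_i$, as in [5] but with no added proximal term. Put

$$
Q=A^{\mathsf T}A,\qquad J=I-Q,\qquad \rho=\big\||J|\big\|,\qquad \mu=\|J\|.
$$

Assumptions A and B hold with $\ell=L_E=1$ and $L=|J|$.

Throughout this section $p_{\min}=p_{\max}=1/n$. A *delay rule* is any way of choosing the delays that satisfies Assumption C. A rule is *independent* if the sequence of delay vectors is drawn independently of the sequence of indices, after which each $d^k_{i^k}$ is reset to zero.

A delay bound $\delta$ is *safe* if $\mathbb E\|M_F(x^k)\|^2\to0$ for every $x^0$ and every delay rule. The *critical delay* $\delta^*$ is the supremum of the safe bounds. Define $\delta^\circ$ in the same way, using independent rules only.

Finally, a rule *explodes* if $\limsup_k(\mathbb E\|M_F(x^k)\|)^{1/k}>1$ for every $x^0$ outside some slab $\{x:|a^{\mathsf T}x|\le C\}$ with $a\ne0$.

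**Theorem 2.** *Consider any problem (6) and any $\gamma\in(0,1]$.*

*(a) If $\rho>1$, then*

$$
\Big\lfloor\frac n{8\gamma\rho}\Big\rfloor\ \le\ \delta^*\ \le\ \frac{2n}\gamma\log\frac{\rho+1}{\rho-1}\ \le\ \frac{4n}{\gamma(\rho-1)}.
$$

*(b) If $\mu>0$, then $\delta^\circ\ge\lfloor n/(8\gamma\mu)\rfloor$. If $\mu>1$, then $\delta^\circ\le 2n/(\gamma(\mu-1))$.*

*Above these upper bounds, some rule of the corresponding kind explodes.*

*Proof.* See the Appendix.

**Remark 2.** Part (b) has the order known for synchronous parallel coordinate descent [4], and is included for comparison. Together, the two parts show that when $\mu\ge2$, dependence reduces the tolerable delay by the factor $\||J|\|/\|J\|$, up to constants and rounding. Independent delays preserve cancellations among the entries of $J$, and dependent delays can destroy them.

**Remark 3.** A smaller stepsize restores stability but cancels the gain from further cores. By (a), safety requires $\gamma\le4n/(\delta(\rho-1))$. On an unpenalized problem, the rule with no delays gives

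$$
\sum_k\mathbb E\|\nabla F(x^k)\|^2=\frac{n\,(F(x^0)-F^*)}{\gamma(1-\gamma/2)}. \tag{7}
$$

For a safe stepsize this is at least $\delta(\rho-1)(F(x^0)-F^*)/4$, which grows linearly with $\delta$.

Explosion is a statement about expectations. The next result shows that growth is also typical over a long horizon whenever $\rho/(\gamma\Lambda^2)$ is large.

**Proposition 1.** *Let (6) be unpenalized, let $64\le\kappa\le\rho$, and put $T=\lceil\kappa n/(\gamma\rho)\rceil$. Suppose that no entry of $\nabla F(x^0)$ vanishes. Then there are $c>0$ and a rule with $\delta=2T-1$ such that, for every $t\ge1$,*

$$
\mathbb P\big(\|x^{tT}-x^{(t-1)T}\|\ge c\,2^t\big)\ \ge\ 1-t\exp\Big(-\frac{\kappa\rho}{512\,\gamma\Lambda^2}\Big).
$$

*Proof.* See the Appendix.

Almost sure divergence cannot hold for every matrix. If the problem is unpenalized, all columns coincide and $\gamma=1$, then any run of $2\delta+1$ equal indices freezes the method at a minimizer.

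### 4.2 Exact constants

**Theorem 3.** *Consider any problem (6) with $\rho>2$ and any $\gamma\in(0,1]$, and put $\nu=\mu/\rho$. Then*

$$
2-\gamma-6\sqrt\nu\ \le\ \frac{\gamma\rho\,\delta^*}n\ \le\ \frac{2}{(1-\sqrt{2/\rho}\,)^2}. \tag{8}
$$

*Above the upper bound there is an exploding rule in which $d^k$ is a fixed function of $i^k$.*

*If the problem is unpenalized and $\gamma\rho\delta/n\le2-2\gamma-5\sqrt\nu$, then every rule satisfies*

$$
\sum_k\mathbb E\|\nabla F(x^k)\|^2\le\frac{2n}\gamma\,\big(F(x^0)-F^*\big). \tag{9}
$$

*Proof.* See the Appendix.

**Remark 4.** When $\gamma$, $\nu$ and $1/\rho$ are small, the transition at $\gamma\rho\delta=2n$ is abrupt. Just below it, (9) is within a factor 2 of the serial value (7). Just above it, the method can explode. The exploding rule never looks at the iterates: each block always reads certain variables early and the others late.

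The next theorem connects the scale $n/\rho$ with the Chazan–Miranker boundary $\rho=1$. Let $w\ge0$ be a unit eigenvector of $|J|$ with eigenvalue $\rho$.

**Theorem 4.** *Let $\gamma=1$. Consider a sequence of unpenalized problems along which $\rho\to\bar\rho\in(1,\infty)$ and $\|J\|\to0$. Then*

$$
\liminf\frac{\delta^*}n\ \ge\ \log\frac{\bar\rho}{\bar\rho-1}.
$$

*If the coupling is also quasirandom, in the sense that $\big\||J|-\rho ww^{\mathsf T}\big\|\to0$, then*

$$
\frac{\delta^*}n\ \longrightarrow\ \log\frac{\bar\rho}{\bar\rho-1}.
$$

*Proof.* See the Appendix.

**Remark 5.** In this regime the classical condition $\rho<1$ becomes

$$
\rho\,\big(1-e^{-\delta/n}\big)<1.
$$

The second factor is the limiting probability that a given variable was written during the last $\delta$ iterations.

### 4.3 Gaussian problems

**Corollary 1.** *Let the columns of $A$ be independent normalized standard Gaussian vectors in $\mathbb R^m$, and let $m,n\to\infty$.*

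*(a) If $m=o(n^2)$, then with probability tending to one, every problem (6) with this matrix and every $\gamma\in(0,1]$ satisfy*

$$
\Big(1-\frac\gamma2-o(1)\Big)\sqrt{2\pi m}\ \le\ \gamma\delta^*\ \le\ (1+o(1))\sqrt{2\pi m},
\qquad \gamma\delta^\circ\ge c\min\{m,\sqrt{mn}\},
$$

*where $c>0$ is an absolute constant.*

*(b) If $m/n^2\to\alpha\in(0,2/\pi)$, the problem is unpenalized and $\gamma=1$, then $\delta^*/n\to-\log(1-\sqrt{\pi\alpha/2})$ in probability.*

*Proof.* See the Appendix.

In case (a), the critical delay is thus governed by the number of observations and not by the number of variables.

As an illustration, the Gaussian tests in [5] have $m=20000$ and $n=40000$. Typical values are then $\rho\approx226$, $\mu\approx4.8$ and $\Lambda\approx1.4$. Substituting them into (8) and into the estimates (14) and (15) below, with $\gamma=1$, puts $\delta^*$ between about 140 and 430, and $\delta^\circ$ above about 1700. This is consistent with the success of nearly unit stepsizes on 20 cores in [5], although those runs used a partitioned schedule and not uniform sampling.

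## 5 Conclusions

We proved a complexity bound for asynchronous block descent with dependent delays. We also showed that its delay range is optimal in mean square, up to a constant, on each penalized least-squares instance with $\rho\ge2$ and uniformly sampled scalar blocks. The spectral radius of $|J|$ therefore remains the deciding quantity after the Chazan–Miranker condition fails.

We have not proved an instancewise converse for vector blocks or for general losses. At unit stepsize, the exact constant for Gaussian problems with $m$ proportional to $n$ also remains open: Corollary 1 determines it only within a factor 2.

## 6 Appendix

### 6.1 Preliminaries

Each $x^k$ takes finitely many values, so all expectations below are finite. Let $\mathbf e_i$ denote the coordinate vectors, and put

$$
r^k=\nabla_{i^k}f(x^k)-\nabla_{i^k}f(\tilde x^k),\qquad U_K^2=\sum_{k<K}\mathbb E\|\Delta^k\|^2,\qquad V_K^2=\sum_{k<K}\mathbb E\|r^k\|^2.
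$$

The *window* of iteration $k$ is $I_k=\{l:\max(0,k-\delta)\le l<k\}$.

**1. A sampling inequality.**

**Lemma 1.** *Let the columns of $B\in\mathbb R^{N\times N}$ have norm at most $\Lambda$. For $l\in I_k$, let $\xi^{k,l}$ be an $\mathcal F_{l+1}$-measurable scalar with $|\xi^{k,l}|\le\|\Delta^l\|$. Put $y^k=B\sum_{l\in I_k}\xi^{k,l}\mathbf e_{i^l}$. Then*

$$
\Big(\sum_{k<K}\mathbb E|y^k_{i^k}|^2\Big)^{1/2}\le\big(\tau\|B\|+\Lambda\sqrt\tau\big)U_K.
$$

*Proof.* Fix $k$. Put $s_k^2=\sum_{l\in I_k}\mathbb E\|\Delta^l\|^2$ and $a^l=\mathbb E[\xi^{k,l}\mathbf e_{i^l}\mid\mathcal F_l]$. The Cauchy–Schwarz inequality in each coordinate and C2 give

$$\|a^l\|^2\le p_{\max}\mathbb E[\|\Delta^l\|^2\mid\mathcal F_l].$$

Hence $B\sum_la^l$ has $L^2$ norm at most $\|B\|\sqrt\tau\,s_k$.

The remainder $\sum_lB(\xi^{k,l}\mathbf e_{i^l}-a^l)$ is a sum of martingale differences, so its $L^2$ norm is at most $\Lambda s_k$. Since $y^k$ is $\mathcal F_k$-measurable,

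$$
\mathbb E|y^k_{i^k}|^2\le p_{\max}\mathbb E\|y^k\|^2\le p_{\max}(\|B\|\sqrt\tau+\Lambda)^2s_k^2.
$$

Finally, $\sum_{k<K}s_k^2\le\delta U_K^2$. ∎

**2. Descent.** The two one-step estimates in the next proof follow [5].

**Lemma 2.** *Let $\Theta\ge0$ be any number such that $V_K\le\Theta U_K$ for all $K$ and $s=1-\gamma(\ell/2+\Theta)>0$. Then (5) holds.*

*Proof.* Write $i=i^k$, $\hat x=\hat x_i^k$ and $D=\hat x-x_i^k$. Optimality in (2) means that

$$
\nabla\tilde f_i(\hat x;\tilde x^k)^{\mathsf T}(z-\hat x)+g_i(z)-g_i(\hat x)\ge0\qquad\text{for all } z\in\mathcal K_i(x_i^k). \tag{10}
$$

Take $z=x_i^k=\tilde x_i^k$. By B1,

$$\nabla_if(\tilde x^k)^{\mathsf T}D+g_i(\hat x)-g_i(x_i^k)\le-\|D\|^2.$$

Assumption A2 and the convexity of $g_i$ then give

$$
F(x^{k+1})\le F(x^k)-\Big(\frac1\gamma-\frac\ell2\Big)\|\Delta^k\|^2+\|r^k\|\,\|\Delta^k\|.
$$

Taking expectations, summing and using Cauchy–Schwarz, we get $U_K^2\le\gamma(F(x^0)-F^*)/s$.

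Let $\hat y$ be the minimizer in (3) at $x^k$. Add its optimality condition, tested at $\hat x$, to (10) tested at $\hat y$. This yields

$$
\|\hat x-\hat y\|\le\|\nabla_if(x^k)-\nabla\tilde f_i(\hat x;\tilde x^k)+D\|\le\|r^k\|+(1+L_E)\|D\|.
$$

Thus $\|[M_F(x^k)]_{i^k}\|\le\|r^k\|+(2+L_E)\|\Delta^k\|/\gamma$. By C2, Minkowski's inequality and $\Theta<1/\gamma$,

$$
p_{\min}\sum_{k<K}\mathbb E\|M_F(x^k)\|^2\le(3+L_E)^2U_K^2/\gamma^2.
$$

Let $K\to\infty$. ∎

**3. Facts about problem (6).** Since $Q\succeq0$, we have

$$1+\|J\mathbf e_i\|^2=(Q^2)_{ii}\le\|Q\|\,Q_{ii}\le1+\mu.$$

Also $\rho^2\le\|J\|_F^2\le n\Lambda^2$. Therefore

$$
\Lambda^2\le\mu\le\rho,\qquad \rho/n\le\mu/\rho. \tag{11}
$$

The eigenvalues of $J$ are at most 1, so $-\mu$ is an eigenvalue whenever $\mu>1$.

Let $O(1)$ denote a term bounded independently of $x^0$, of the iteration and of the sample path. Since the penalties are Lipschitz,

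$$
\hat x^k_i=(J\tilde x^k)_i+O(1),\qquad M_F(x)=Qx+O(1). \tag{12}
$$

For an unpenalized problem we translate a minimizer to the origin, and both $O(1)$ terms vanish. In all cases,

$$
r^k=-\sum_{l\in I_k}J_{i^ki^l}\,\theta^{k,l}\Delta^l,\qquad\theta^{k,l}=\mathbf 1\{l\ge k-d^k_{i^l}\}. \tag{13}
$$

**4. A criterion for explosion.**

**Lemma 3.** *Fix a delay rule for (6), an integer $T\ge1$ and a vector $v\ne0$. Let $\Psi^t$ be the sum of $v^{\mathsf T}x^{tT}$ and a fixed linear form in finitely many of $x^{(t-1)T},x^{(t-2)T},\dots$. If*

$$\mathbb E[\Psi^{t+1}\mid\mathcal F_{tT}]=\zeta\Psi^t+O(1)\qquad\text{for all } t\ge0,$$

*with $|\zeta|>1$, then the rule explodes.*

*Proof.* Let $C$ bound the $O(1)$ term. The initial history is constant, so $\Psi^0$ is a linear form in $x^0$. If this form is nonzero, put $t_0=0$.

Otherwise put $t_0=1$, and note that $\Psi^1=v^{\mathsf T}(x^T-x^0)$. Choose $i$ with $v_i\ne0$. On the event $i^0=\dots=i^{T-1}=i$,

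$$
\Psi^1=-v_i\big(1-(1-\gamma)^T\big)(Qx^0)_i+O(1),
$$

and the linear part is nonzero because $Q_{ii}=1$.

In either case, for $x^0$ outside a slab, the event $|\Psi^{t_0}|\ge1+C/(|\zeta|-1)$ has positive probability. On it, $|\mathbb E[\Psi^t\mid\mathcal F_{t_0T}]|\ge|\zeta|^{t-t_0}$. Hence $\mathbb E|\Psi^t|$ grows exponentially.

Now $|\Psi^t|$ is at most a constant times $\|x^0\|+\sum_{l<tT}|\Delta^l|$. By (12),

$$
|\Delta^l|=|(Qx^{l+1}-Qx^l)_{i^l}|\le\|M_F(x^{l+1})\|+\|M_F(x^l)\|+O(1).
$$

The partial sums of $\mathbb E\|M_F(x^l)\|$ therefore grow exponentially. ∎

### 6.2 Proof of Theorem 1

By A3 and C1,

$$\|r^k\|\le\Big(L\sum_{l\in I_k}\|\Delta^l\|\mathbf e_{i^l}\Big)_{i^k}.$$

The vector in parentheses does not involve $d^k$, which is why the delay may depend on the block. Lemma 1 with $B=L$ gives $V_K\le\Theta U_K$, and Lemma 2 gives (5). The other two claims follow directly from (5). ∎

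### 6.3 Proof of Theorem 2

**Lower bounds.** Here $\tau=\delta/n$. If $\gamma\tau\rho\le1/8$, then (11) gives $\gamma\Theta\le1/8+\sqrt{1/8}<1/2$, and Theorem 1 applies.

For an independent rule, condition on the whole sequence of delays before resetting. The indices remain independent and uniform. The reset does not affect (13), because $J$ has zero diagonal, and each $\theta^{k,l}$ is now a function of $i^l$. Lemma 1 with $B=J$ and $\xi^{k,l}=\theta^{k,l}\Delta^l$ gives $V_K\le\Theta^\circ U_K$, where

$$
\Theta^\circ=\tau\mu+\Lambda\sqrt\tau. \tag{14}
$$

If $\gamma\tau\mu\le1/8$, then $\gamma\Theta^\circ<1/2$ by (11). Apply Lemma 2 and average over the delays.

**Upper bound in (a).** We adapt the device of Chazan and Miranker [8], in which the sign of a matrix entry selects one of two earlier states. Put

$$
T=\Big\lceil\frac n\gamma\log\frac{\rho+1}{\rho-1}\Big\rceil,\qquad a=(1-\gamma/n)^T<\frac{\rho-1}{\rho+1}.
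$$

For $tT\le k<(t+1)T$ and $j\ne i$, block $i$ reads $x_j^{(t-1)T}$ if $J_{ij}>0$, and $x_j^{tT}$ otherwise. The delays are at most $2T-1$.

Write $J=J_+-J_-$ with $|J|=J_++J_-$. By (12),

$$
\mathbb E[x^{(t+1)T}\mid\mathcal F_{tT}]=ax^{tT}+(1-a)\big(J_+x^{(t-1)T}-J_-x^{tT}\big)+O(1).
$$

The continuous function $z\mapsto(1-a)\lambda_{\max}(J_-+J_+/z)-z-a$ is positive at $z=1$ and negative for large $z$. So there are $z>1$ and $v\ne0$ with

$$(1-a)(J_-+J_+/z)v=(z+a)v.$$

Define

$$
\Psi^t=v^{\mathsf T}x^{tT}-\frac{1-a}z\,v^{\mathsf T}J_+x^{(t-1)T}.
$$

Since $J_+$ and $J_-$ are symmetric, substitution gives $\mathbb E[\Psi^{t+1}\mid\mathcal F_{tT}]=-z\Psi^t+O(1)$. By Lemma 3 the rule explodes. Hence $\delta^*\le2T-2$, which proves the bound.

**Upper bound in (b).** Define $T$ and $a$ with $\mu$ in place of $\rho$. For $tT\le k<(t+1)T$, let every block read the other variables from $x^{tT}$. This rule is independent, and its delays are at most $T-1$.

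Take $v\ne0$ with $Jv=-\mu v$. Lemma 3 applies to $\Psi^t=v^{\mathsf T}x^{tT}$ with $\zeta=a-(1-a)\mu<-1$. Finally, $T-1\le2n/(\gamma(\mu-1))$. ∎

### 6.4 Proof of Proposition 1

We use the following inequality for self-bounding functions [3, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_l$, not depending on the $l$th variable, with $0\le Z-Z_l\le b$ and $\sum_l(Z-Z_l)\le Z$. Then

$$\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/(8b)}.$$

**A well-connected set of coordinates.** Restrict attention to indices with $w_i>0$. Give each ordered pair $(i,j)$ the weight $w_i|J_{ij}|w_j$. The total weight is $\rho$.

Put $\omega=8\Lambda^2/\rho$. Call a pair *light* if $w_i|J_{ij}|\le\omega w_j$ and $w_j|J_{ij}|\le\omega w_i$. A pair violating the first condition has weight at most $w_i^2J_{ij}^2/\omega$. So the pairs that are not light have total weight at most $2\Lambda^2/\omega=\rho/4$. Remove them.

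Next, repeatedly delete any index $j$ whose remaining pairs $(i,j)$ have total weight below $\rho w_j^2/4$. These deletions remove weight at most $\rho/2$, so a nonempty set $\mathcal C$ remains. Let $G_{ij}=|J_{ij}|$ on the light pairs within $\mathcal C$, and $G_{ij}=0$ elsewhere. Then

$$
w_iG_{ij}\le\omega w_j,\qquad\sum_iw_iG_{ij}\ge\rho w_j/4\quad(j\in\mathcal C).
$$

**The rule.** Put $v^t=|x^{tT}-x^{(t-1)T}|$. For $tT\le k<(t+1)T$, block $i$ reads each other variable from $x^{tT}$ or $x^{(t-1)T}$. Throughout this phase it uses one combination that maximizes $|(J\tilde x)_i-x_i^{tT}|$.

The two extreme values of $(J\tilde x)_i$ differ by $(|J|v^t)_i$. If $i$ is drawn $N_i$ times in the phase, it follows that

$$
v_i^{t+1}\ge\tfrac12\xi_i(|J|v^t)_i,\qquad\xi_i=1-(1-\gamma)^{N_i}.
$$

Let $Y_t=\sum_{j\in\mathcal C}w_jv_j^t$, and suppose $Y_t>0$. The numbers $c_i=w_i(Gv^t)_i/Y_t$ are at most $\omega$ and have sum at least $\rho/4$. With $Z=\sum_ic_i\xi_i$, we have $Y_{t+1}\ge ZY_t/2$.

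Condition on $\mathcal F_{tT}$. Since $\mathbb E\xi_i\ge1-e^{-\kappa/\rho}\ge\kappa/(2\rho)$, we get $\mathbb EZ\ge\kappa/8\ge8$. Define $Z_l$ by omitting the $l$th draw. Concavity of $N\mapsto1-(1-\gamma)^N$ shows that $Z$ is self-bounding with $b=\gamma\omega$. Hence $Y_{t+1}\ge2Y_t$, except with probability at most $\exp(-\kappa\rho/(512\gamma\Lambda^2))$.

The same estimate, with $w$ in place of $v^t$, bounds the probability that the first phase draws no index from $\mathcal C$. If it draws one, then

$$Y_1\ge\gamma\min_{i\in\mathcal C}w_i|\nabla_iF(x^0)|>0.$$

A union bound and $Y_t\le\|v^t\|$ finish the proof. ∎

### 6.5 Proof of Theorem 3

**Lower bound.** In (13), write $\theta^{k,l}=\frac12\pm\frac12$. This gives

$$
|r^k|\le\frac12\Big|\Big(J\sum_{l\in I_k}\Delta^l\mathbf e_{i^l}\Big)_{i^k}\Big|+\frac12\Big(|J|\sum_{l\in I_k}|\Delta^l|\mathbf e_{i^l}\Big)_{i^k}.
$$

Two applications of Lemma 1 show that $V_K\le\Theta'U_K$ for every rule, where

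$$
\Theta'=\tfrac12\tau(\rho+\mu)+\Lambda\sqrt\tau. \tag{15}
$$

If $\gamma\tau\rho\le2$, then (11) gives

$$
\gamma\Theta'\le\tfrac12\gamma\tau\rho+\nu+\sqrt{2\nu}<\tfrac12\big(\gamma\tau\rho+5\sqrt\nu\big). \tag{16}
$$

By Lemma 2, $\delta$ is safe if $\gamma\tau\rho\le2-\gamma-5\sqrt\nu$. Rounding $\delta$ down changes $\gamma\tau\rho$ by at most $\rho/n\le\sqrt\nu$. This proves the first inequality of (8).

**Proof of (9) and (7).** For an unpenalized problem, put $g=\nabla_{i^k}F(x^k)$ and $u=g-r^k$, so that $\Delta^k=-\gamma u$. Then

$$
F(x^k)-F(x^{k+1})=\frac\gamma2\big(g^2+(1-\gamma)u^2-(r^k)^2\big).
$$

Under the hypothesis of (9), inequality (16) gives $(\gamma\Theta')^2\le1-\gamma$. After taking expectations and summing, the last two terms therefore have a nonnegative total. Since $\mathbb Eg^2=\mathbb E\|\nabla F(x^k)\|^2/n$, we obtain (9).

When there are no delays, $r^k=0$ and $\mathbb EF(x^k)\to F^*$, so the same identity gives (7).

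**Upper bound.** Suppose that $\delta$ exceeds the upper bound in (8), that is,

$$n/(\gamma\delta)<(\sqrt{\rho/2}-1)^2.$$

For $\sigma\in\{\pm1\}^n$, let $S_{ij}=Q_{ij}$ if $i\ne j$ and $\sigma_i\sigma_jQ_{ij}>0$, and let $S_{ij}=0$ otherwise. Block $i$ reads variable $j$ with delay $\delta$ if $S_{ij}\ne0$, and with no delay otherwise. Then

$$
\mathbb E[x^{k+1}\mid\mathcal F_k]=x^k-\frac\gamma n\big((Q-S)x^k+Sx^{k-\delta}\big)+O(1). \tag{17}
$$

Consider the symmetric matrix

$$
P(z)=\frac n\gamma(z-1)I+Q-(1-z^{-\delta})S.
$$

Put $u=(\sqrt{\rho/2}-1)^{-1}$ and $z_0=1+u/\delta$, so that $1-z_0^{-\delta}\ge u/(1+u)$. Let $y_i=\sigma_iw_i$. Over uniformly random signs, $y^{\mathsf T}Qy$ has mean 1 and $y^{\mathsf T}Sy$ has mean $\rho/2$. Hence, for some $\sigma$,

$$
y^{\mathsf T}P(z_0)y\le\frac{un}{\gamma\delta}+1-\frac{\rho u}{2(1+u)}=u\Big(\frac n{\gamma\delta}-(\sqrt{\rho/2}-1)^2\Big)<0.
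$$

Fix this $\sigma$. The matrix $P(z)$ is positive definite for large $z$, so $P(z)v=0$ for some $z>z_0$ and $v\ne0$. Define

$$
\Psi^k=v^{\mathsf T}x^k-\frac\gamma n\sum_{t=1}^\delta z^{t-\delta-1}v^{\mathsf T}Sx^{k-t}.
$$

By (17) and $v^{\mathsf T}P(z)=0$, we have $\mathbb E[\Psi^{k+1}\mid\mathcal F_k]=z\Psi^k+O(1)$. Lemma 3 with $T=1$ completes the proof. ∎

### 6.6 Proof of Theorem 4

The update is now $x_i\leftarrow(J\tilde x)_i$, and (11) forces $n\to\infty$. Fix $\tau>0$, let $\delta=\lfloor\tau n\rfloor$, and put

$$\beta=1-1/n,\qquad q=1-e^{-\tau}=\lim(1-\beta^\delta).$$

It suffices to prove two statements for large $n$. First, $\delta$ is safe if $q\bar\rho<1$. Second, under the additional hypothesis, $\delta$ is unsafe if $q\bar\rho>1$.

We work on horizons $K\le Tn$ with $T$ fixed. Constants $C$ may depend on $\tau$, $\bar\rho$ and $T$, but not on $n$. A *version* of $x_j$ is an initial value or a value written by an update of $j$.

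**Two estimates.** Let $b^l\ge0$ be $\mathcal F_l$-measurable vectors, and put $S^k=\sum_{l<k}b^l_{i^l}\mathbf e_{i^l}$. Splitting $S^k$ into its conditional means and a martingale gives

$$
\mathbb E\|S^k\|^2\le\frac{2(T+1)}n\sum_{l<k}\mathbb E\|b^l\|^2\qquad(k\le K).
$$

By the discrete Gronwall inequality, for any $\varepsilon\ge0$,

$$
\mathbb E\|b^k\|^2\le\varepsilon+C\,\mathbb E\|S^k\|^2\ \text{ for all }k<K\quad\Longrightarrow\quad\mathbb E\|S^K\|^2\le C'\varepsilon. \tag{18}
$$

Next, let $u$ be deterministic, and suppose that $H_j\in[0,u_j]$ depends only on the set $\{l<K:i^l=j\}$. Resampling one index changes at most two entries of $H$. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance by half the sum of the mean squared changes. So, for any matrix $B$,

$$
\mathbb E\|B(H-\mathbb EH)\|^2\le2T\,\|u\|^2\max_j\|B\mathbf e_j\|^2. \tag{19}
$$

**The case $q\bar\rho<1$.** Allow an arbitrary initial history $x^{-\delta},\dots,x^0$, and put

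$$X_j^k=\max_{k-\delta\le l\le k}|x_j^l|.$$

Let $m_j^k$ and $h_j^k$ be the midpoint and half-length of the range of $x_j^l$ over the same times. Under any rule, the value written to $i$ has modulus at most $a_i^k$, where

$$
a^k=|Jm^k|+|J|h^k.
$$

Let $\chi_j^k=1$ if $k<\delta$ or $j$ is updated in $I_k$, and let $\chi_j^k=0$ otherwise. Then $|m^k|\le X^k$ and $h_j^k\le\chi_j^kX_j^k$.

We compare $a^k$ with a deterministic envelope. Choose $c\in(0,1)$ and $q'$ such that

$$qe^{c\tau}/(1-c)<q'<1/\bar\rho.$$

Define

$$
u=e^{c\tau}(I-q'|J|)^{-1}\big(I+|J|/n\big)^\delta(I+|J|)X^0,
\qquad
\bar a^k=\begin{cases}(I+|J|/n)^k|J|X^0,&k<\delta,\\ e^{-ck/n}u,&k\ge\delta.\end{cases}
$$

The Neumann series shows that

$$X^0\le u,\qquad q'|J|u\le u,\qquad \bar a^k\le e^{-ck/n}u\ \text{ for all }k.$$

Also $\|u\|\le C_0\|X^0\|$, with $C_0$ independent of $T$ and $n$.

Assign the bound $X_j^0$ to the initial versions of $x_j$, and the bound $\bar a_j^l$ to a version written at iteration $l$. Let $\bar X_j^k$ be the largest bound among the versions readable at iteration $k$, and put $H_j^k=\chi_j^k\bar X_j^k$. We claim that

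$$
|J|\,\mathbb EH^k\le\bar a^k. \tag{20}
$$

For $k<\delta$, this follows from

$$\mathbb EH^k\le X^0+\frac1n\sum_{l<k}\bar a^l=(I+|J|/n)^kX^0.$$

For $k\ge\delta$, let $l_j$ be the last update of $j$ before iteration $k-\delta$, or $0$ if there is none. Then $\bar X_j^k\le e^{-cl_j/n}u_j$, and $l_j$ is independent of $\chi_j^k$. The age $k-\delta-l_j$ is dominated by a geometric variable of mean $n$. Hence, uniformly in $k$,

$$
\mathbb Ee^{-cl_j/n}\le\frac{e^{c\tau}+o(1)}{1-c}\,e^{-ck/n}. \tag{21}
$$

It follows that $\mathbb EH^k\le q'e^{-ck/n}u$ for large $n$, which proves (20).

Take $b^k=(a^k-\bar a^k)_+$ and $K=Tn$. Then $X^k\le\bar X^k+S^k\le u+S^k$, and (20) gives

$$
b^k\le|Jm^k|+\big||J|(H^k-\mathbb EH^k)\big|+|J|S^k.
$$

The columns of $|J|$ have norm at most $\mu$. By (19),

$$\mathbb E\|b^k\|^2\le C\mu^2\|u\|^2+C\,\mathbb E\|S^k\|^2.$$

Combining (18) with (21), we get, for $T\ge\tau$,

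$$
\mathbb E\|X^K\|^2\le\big(C_0'e^{-cT}+C\mu^2\big)\|X^0\|^2,
$$

where $C_0'$ is independent of $T$ and $n$. Choose $T$ large and then $n$ large, so that the factor is at most $1/2$. We also have $\mathbb E\|X^k\|^2\le C\|X^0\|^2$ for all $k\le K$.

Both estimates hold for every history and every rule, so they can be applied conditionally on successive horizons. Thus $\mathbb E\|x^k\|^2\to0$, and $\delta$ is safe.

**The case $q\bar\rho>1$.** Put $R=|J|-\rho ww^{\mathsf T}$ and $\eta=\mu+\|R\|$, so that $\eta\to0$. Since $|J|$ has zero diagonal, $\rho w_j^2\le\eta$ for every $j$.

*The rule on one horizon.* Suppose that $w^{\mathsf T}|x^0|=1$. Label the initial version of $x_j$ by its sign, taking $+$ at zero, and reverse the label at each update of $j$. The *amplitude* of a version is its label times its value.

Call $j$ *open* at iteration $k$ if it is updated in $I_k$. Its two latest versions are then readable and have opposite labels. When block $i$ writes a version with label $\sigma$, it reads from each open $j$ with $J_{ij}\ne0$ the one labeled $\sigma\operatorname{sign}(J_{ij})$. All other reads are current.

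For open $j$, now let $m_j^k$ be the mean value and $h_j^k$ the mean amplitude of these two versions. Their values are then $m_j^k\pm h_j^k$, according to the label. For other $j$, put $m_j^k=x_j^k$ and $h_j^k=0$. The new amplitude at $i$ is exactly

$$
\sigma(Jm^k)_i+(|J|h^k)_i=\rho w_i\,w^{\mathsf T}h^k+\sigma(Jm^k)_i+(Rh^k)_i. \tag{22}
$$

*Ideal amplitudes.* Assign the ideal amplitude $|x_j^0|$ to the initial version of $x_j$, and $w_j\varphi_l$ to a version written at iteration $l$. Let $\bar h^k$ be defined like $h^k$ from the ideal amplitudes, and define the scalars recursively by

$$\varphi_k=\rho\,w^{\mathsf T}\mathbb E\bar h^k.$$

Summing over the possible writing times of the two latest versions gives

$$
\varphi_k=\rho\Big(\iota_k+\sum_{l<k}\pi_{k-l}\varphi_l\Big),
$$

where

$$
\iota_k=\frac{\min(\delta,k)\beta^{k-1}}{2n},\qquad
\pi_s=\frac{\mathbf 1\{s\le\delta\}\beta^{s-1}}{2n}+\frac{\min(\delta,s-1)\beta^{s-2}}{2n^2}.
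$$

In particular, $\varphi$ does not depend on $x^0$.

We have $\sum_{s\ge1}\pi_s=1-\beta^\delta$, and the tail beyond $s=Dn$ is $O(e^{-D})$ uniformly in $n$. So there are a fixed integer $D$ and a fixed $\lambda>1$ with $\rho\sum_{s\le Dn}\pi_s\ge\lambda$ for large $n$. The partial sums $\Sigma_k=\sum_{l\le k}\varphi_l$ then satisfy

$$\Sigma_{k+Dn}\ge\lambda\Sigma_k,\qquad\Sigma_n\ge\sum_{k\le n}\iota_k\ge c'n,$$

with $c'>0$ fixed.

Thus $\Sigma_k/n$ grows exponentially in $k/n$. For a sufficiently large fixed $T$, there is therefore an integer $K\in[n,Tn]$ such that

$$
\frac1n\sum_{l=K-n}^{K-1}\varphi_l\ge20. \tag{23}
$$

Since $\pi_s\le C/n$ and $\iota_k\le C$, Gronwall's inequality also gives $\varphi_k\le\Phi$ for $k\le Tn$, with $\Phi$ independent of $n$.

*Comparison with the actual amplitudes.* Assume in addition that $\|x^0\|\le\Phi+1$. All ideal amplitudes are bounded by $u=|x^0|+\Phi w$. By (22), the new amplitude differs from its ideal value by at most $b_i^k$, where

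$$
b^k=|Jm^k|+|Rh^k|+\rho w\,\big|w^{\mathsf T}(h^k-\mathbb E\bar h^k)\big|.
$$

With the corresponding $S^k$, we have $|h^k-\bar h^k|\le S^k$, and both $|m^k|$ and $|h^k|$ are at most $u+S^k$. Estimate (19) with $B=w^{\mathsf T}$ gives

$$\mathbb E\|b^k\|^2\le C\eta+C\,\mathbb E\|S^k\|^2.$$

By (18), $\mathbb E\|S^K\|^2\le C\eta$.

Let $\bar y$ be the vector of ideal amplitudes of $x^K$. By (23) and (19),

$$
\mathbb E\,w^{\mathsf T}\bar y\ge\frac1n\sum_{l=K-n}^{K-1}\beta^{K-1-l}\varphi_l\ge\frac{20}e,\qquad\operatorname{Var}(w^{\mathsf T}\bar y)\le C\eta.
$$

So, with probability at least $1-C\eta$, both $\|S^K\|\le1$ and $w^{\mathsf T}\bar y\ge5$. On this event,

$$
w^{\mathsf T}|x^K|\ge4,\qquad\|x^K\|\le\|u\|+1\le2(\Phi+1).
$$

The vector $x^K/(w^{\mathsf T}|x^K|)$ then satisfies both conditions imposed on $x^0$. The rule never reads versions from before the start of its horizon, so by homogeneity the argument can be repeated.

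Start from $x^0=w$. After $t$ horizons, $\|x^{tK}\|\ge4^t$ with probability at least $(1-C\eta)^t$. Since $\|M_F(x)\|\ge(1-\mu)\|x\|$, the bound $\delta$ is unsafe for large $n$. ∎

### 6.7 Proof of Corollary 1

Given column $i$, the entries $|J_{ij}|$ with $j\ne i$ are independent and sub-Gaussian at scale $m^{-1/2}$. Their mean is $a_m=(1+o(1))\sqrt{2/(\pi m)}$. By Hoeffding's inequality and a union bound, all row sums of $|J|$ equal $(1+o(1))na_m$ with probability tending to one. The spectral radius lies between the extreme row sums, so

$$\rho=(1+o(1))\,n\sqrt{2/(\pi m)}.$$

The singular value bounds for independent isotropic sub-Gaussian vectors [15, Theorems 5.39 and 5.58] give $\mu\le C(\sqrt{n/m}+n/m)$ with probability tending to one. Hence $\nu=O(n^{-1/2}+m^{-1/2})$. If $m=o(n^2)$, then $\rho\to\infty$, and part (a) follows from Theorems 3 and 2(b).

In part (b), $\rho\to\sqrt{2/(\pi\alpha)}>1$ and $\mu\to0$. It remains to check quasirandomness. Let

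$$W=|J|-a_m(\mathbf 1\mathbf 1^{\mathsf T}-I),$$

and let $\mathcal W$ be the integral operator with kernel $|u^{\mathsf T}v|-a_m$ for the uniform distribution on the unit sphere.

This operator annihilates constants, and its squared Hilbert–Schmidt norm is at most $1/m$. By rotation invariance it is a scalar on each space of spherical harmonics of positive degree, and each such space has dimension at least $m$. Hence $\|\mathcal W\|^2\le m^{-2}$ and $\operatorname{tr}\mathcal W^4\le m^{-3}$.

In the expansion of $\mathbb E\operatorname{tr}W^4$, the terms with four distinct indices contribute at most $n^4/m^3$. The remaining terms contribute $O(n^3/m^2)$. Both tend to zero, so $\|W\|\to0$ in probability. By Weyl's inequality, all eigenvalues of $|J|$ except the largest tend to zero, and Theorem 4 applies. ∎
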